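# Recovering the extremal index from a stopped clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a recording device fails, the last available value is often carried forward. The extremal index of the underlying series must then be inferred from a "stopped clock" sequence. We determine the minimax exponent of this problem for every stationary strong-mixing clock that is independent of the series. The risk is taken over series with known margins that satisfy the usual bias and mixing conditions for the blocks estimator, as the sample size and then the block length tend to infinity. With $k$ expected exceedances it equals $k^{-\gamma/2+o(1)}$, where $\gamma\in[0,1]$ is given by a variational formula. One estimator attains this rate without knowing the law of the clock.

Under a lower mixing condition, valid for finitely dependent and finite hidden Markov clocks, $\gamma>0$ exactly when the probability of $s$ consecutive records decays at most exponentially. For associated clocks, $\gamma=1$ exactly when at least half of the values are recorded. If the failure probability, given the clock more than $m\ge1$ steps earlier, is at most $m^m/(m+1)^{m+1}$, the complete-data rate $k^{-1/2}$ always holds. Under any larger bound the extremal index can be unidentifiable.

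**keywords:** extreme values; failures model; extremal index; minimax rate; local lemma.

## 1 Introduction

Let $\{X_n\}_{n\in\mathbb Z}$ be a real random sequence and let $\{U_n\}_{n\in\mathbb Z}$ be a random sequence of zeros and ones, which we call the clock. The stopped clock model (Ferreira and Ferreira, [6] 2020) is

$$Y_n=\begin{cases}X_n,&U_n=1,\\ Y_{n-1},&U_n=0.\end{cases}$$

We assume throughout that:

1. $\{X_n\}$ is stationary, with almost surely distinct values and standard Fréchet margins.
2. $\{U_n\}$ is independent of $\{X_n\}$.
3. $\{U_n\}$ is stationary and strong-mixing, and $p=P(U_0=1)>0$.

We do not need the further assumption of [6] that $\kappa$ consecutive failures never occur. Since $U_t=\mathbf 1_{\{Y_t\ne Y_{t-1}\}}$, a sample $Y_0,\dots,Y_n$ reveals $U_1,\dots,U_n$ and the recorded values. We ask how accurately it determines the extremal index $\theta_X$, defined by $P(M_j\le j/\tau)\to e^{-\theta_X\tau}$ for $\tau>0$, where $M_j=X_1\vee\dots\vee X_j$.

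Work on failure models has mostly described the extremes of the observed sequence (Weissman and Cohen, [20] 1995; Hall and Hüsler, [8] 2006; Ferreira *et al.*, [7] 2019). Relating them to those of the complete sequence is recognized as difficult even for regular patterns of missing values (Robinson and Tawn, [15] 2000; Simpson and Northrop, [17] 2025). In [6], under a local dependence condition of range $s$, $\theta_X$ is expressed by conditioning on $s$ consecutive records. That event has probability

$$p_s=P(U_1=\dots=U_s=1),$$

so almost all the data are discarded when clusters can be long.

We seek rates that do not depend on the range of the clusters. Let $k\ge1$, divide $n=Nr>k$ instants into $N$ blocks of length $r$, and define $u$ by $nP(X_0>u)=k$. Let $\mathcal X(n,r,k)$ be the class of sequences that satisfy hypothesis 1, have an extremal index, and obey

$$\Big|\frac Nk P(M_r>u)-\theta_X\Big|\le k^{-1/2},\qquad N\beta_X(r)\le k^{-1/2}.\tag{1}$$

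Here $\beta_X(r)$ is the absolute regularity coefficient between $\{X_t\}_{t\le0}$ and $\{X_t\}_{t>r}$. With complete data, the blocks estimator (Hsing, [9] 1991) has error $O(k^{-1/2})$ under (1). Define

$$R_{n,r}(k)=\inf_{\widetilde\theta}\ \sup_{\mathcal X(n,r,k)}E\big|\widetilde\theta(Y_0,\dots,Y_n)-\theta_X\big|,$$

where $\widetilde\theta$ may depend on the law of the clock, and put

$$\underline R(k)=\liminf_{r\to\infty}\liminf_{n\to\infty}R_{n,r}(k),\qquad \overline R(k)=\limsup_{r\to\infty}\limsup_{n\to\infty}R_{n,r}(k).$$

We prove that every clock has an exponent $\gamma\in[0,1]$ for which both quantities are $k^{-\gamma/2+o(1)}$. Moreover, failures cost either a power of $k$ or at most a universal constant factor (Theorem 3.3). We characterize identifiability and, under a lower mixing condition, the clocks with $\gamma>0$ (Theorem 4.1). Finally, we find two sharp thresholds for $\gamma=1$:

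- If $P(U_0=0\mid U_t,\,t<-m)\le m^m/(m+1)^{m+1}$ for some $m\ge1$, then $\gamma=1$. Any larger bound admits a clock, with isolated failures only, under which $\theta_X$ is unidentifiable (Theorem 5.2).
- An associated clock has $\gamma=1$ if and only if $p\ge1/2$, however long its outages are (Theorem 5.3).

The closest earlier results concern independent erasures. In lossy population recovery (Dvir *et al.*, [4] 2012; Moitra and Saks, [11] 2013) the sharp exponent is $\min\{1,p/(1-p)\}$ (Polyanskiy *et al.*, [13] 2017; see also De *et al.*, [2] 2017). The same exponent governs the counting of distinct elements (Polyanskiy and Wu, [14] 2019). We borrow the duality and complex-analytic arguments of [13, 14]. The constant $m^m/(m+1)^{m+1}$ comes from the Lovász local lemma and from stochastic domination (Shearer, [16] 1985; Liggett *et al.*, [10] 1997; Temmel, [19] 2011).

**Example 1.1.** Let $\{W_n\}$ be independent and uniform on $(0,1)$.

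(a) Let $U_n=0$ exactly when $W_{n-1}\le w<W_n$. This is the clock of [6, Example 1.1] with $\kappa=2$. It is 1-dependent and fails with probability $w(1-w)\le1/4$, so $\gamma=1$ for every $w$.

(b) The clocks $U_n=\mathbf 1_{\{W_n<1/2\}}$ and $U_n=\mathbf 1_{\{W_{n-1}<W_n\}}$ both record half of the values. The first has $\gamma=1$. Under the second, $\theta_X$ is identifiable but $\gamma=0$ (Example 4.1).

Section 2 defines $\gamma$, and Section 3 shows that it gives the minimax rate. Sections 4 and 5 study when $\gamma>0$ and when $\gamma=1$. We write $[r]=\{1,\dots,r\}$, $U=\{t:U_t=1\}$ and $E(\xi;A)=E(\xi\mathbf 1_A)$.

## 2 The exponent of $\{U_n\}$

Think of a finite set $C\subset\mathbb Z$ as the exceedance times of one cluster. What can be seen of it is

$$O_C=\begin{cases}(U,\,C\cap U),&C\cap U\neq\emptyset,\\ \ast,&C\cap U=\emptyset.\end{cases}$$

The single symbol $\ast$ reflects that a wholly missed cluster does not reveal where it occurred.

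A *signed cluster* is a pair $(C,\xi)$, independent of $U$, where $C$ is a random subset of a fixed finite set $W$ and $\xi$ is a random variable in $[-1,1]$. We attach to it the numbers

$$a=|E(\xi;C=\emptyset)|,\qquad b=\|E(\xi\mid O_C)\|_2 .$$

The *exponent of the clock* is

$$\gamma=\inf\Big\{\frac{\log a}{\log b}:\ \text{signed clusters with }a>0,\ b<1\Big\},$$

where the ratio is zero if $b=0$. The choice $C=\emptyset$, $\xi=1/2$ shows that $\gamma\le1$. With $0^0=1$, $\gamma$ is the largest number such that

$$a\le b^\gamma\quad\text{for every signed cluster.}\tag{2}$$

For fixed sets $S\subset A\subset W$, put $x(A,S)=E(\xi;C\cap A=S)$ and $y(A,S)=P(C\cap A=S)$. Substituting the random set $A=U\cap W$, and reading $0/0$ as $0$, we have

$$b^2=E\sum_{S\ne\emptyset}\frac{x(A,S)^2}{y(A,S)}+\frac{\big(E\,x(A,\emptyset)\big)^2}{E\,y(A,\emptyset)}.\tag{3}$$

In particular, $U$ may be replaced by $U\cap W$ in $O_C$. The function $x^2/y$ is Lipschitz on $\{|x|\le y\}$, so $b$ is continuous in the law of $U\cap W$.

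We will bound $\gamma$ from below with the following inequality. Let $\zeta$ be auxiliary randomness such that $(U,\zeta)$ is independent of $(C,\xi)$. If $g=g(U,\zeta,C\cap U)$ is complex valued and equals $1$ when $C\cap U=\emptyset$, then

$$|E(\xi g)|\le b\,\|g\|_2 .\tag{4}$$

Indeed, integrating out $\zeta$ given $U$ turns $g$ into a function of $O_C$ without increasing its norm, and the Cauchy–Schwarz inequality applies.

The existence of an exact exponent rests on a tensor power argument. Distant clusters see almost independent parts of the clock, but a visible cluster could still disclose the position of a missed one. Random placement removes this information.

**Proposition 2.1.** *Let $(C_j,\xi_j)$, $j\in[d]$, be independent signed clusters with values $a_j,b_j$, and let $\epsilon>0$. There is a bounded random integer vector $(\tau_1,\dots,\tau_d)$, independent of these clusters and of $U$, such that the sets $C_j+\tau_j$ are disjoint and the signed cluster*

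$$\Big(\bigcup_j(C_j+\tau_j),\ \prod_j\xi_j\Big)$$

*has $a=\prod_ja_j$ and $b\le\prod_jb_j+\epsilon$.*

*Proof.* By induction it suffices to take $d=2$. Let $W$ be an interval containing $C_1$ and $C_2$, and choose $2J$ disjoint translates of it. Place $C_1$ in a uniformly chosen one of the first $J$ translates. Independently, place $C_2$ in a uniformly chosen one of the last $J$. Clearly $a=a_1a_2$.

Let $A^1,\dots,A^{2J}\subset W$ be the patterns of the clock in the translates, and suppose first that they are independent. Let $\mathcal G_1$ be generated by $A^1,\dots,A^J$ and the recorded part of $C_1+\tau_1$, and define $\mathcal G_2$ likewise. A nonempty recorded part identifies its translate. Hence, with $x,y$ taken from the first cluster,

$$\|E(\xi_1\mid\mathcal G_1)\|_2^2=E\sum_{S\ne\emptyset}\frac{x(A^1,S)^2}{y(A^1,S)}+E\,\frac{\big(J^{-1}\sum_{i\le J}x(A^i,\emptyset)\big)^2}{J^{-1}\sum_{i\le J}y(A^i,\emptyset)} .$$

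By the law of large numbers and (3), this tends to $b_1^2$ as $J\to\infty$. The same holds for the second cluster. What is seen of the union is $\mathcal G_1\vee\mathcal G_2$-measurable, so independence gives, for large $J$,

$$b\le\|E(\xi_1\mid\mathcal G_1)\|_2\,\|E(\xi_2\mid\mathcal G_2)\|_2\le b_1b_2+\epsilon/2.$$

Fix such a $J$ and let the distances between the translates tend to infinity. By strong mixing, the true law of $(A^1,\dots,A^{2J})$ converges to the product law. Continuity of $b$ completes the proof. ∎

A *weight* is a real function $f(A,S)$, defined for $S\subset A\subset[r]$, with $f(A,\emptyset)=0$. It is the amount counted for a block with recorded instants $A$ and recorded exceedances $S$. With $A=U\cap[r]$, and maxima over nonempty $C\subset[r]$, put

$$L(f)=\max_C\big|Ef(A,C\cap A)-1\big|+k^{-1/2}\max_C\big(Ef(A,C\cap A)^2\big)^{1/2}.\tag{5}$$

The next proof follows the duality method of [14], which develops Donoho and Liu ([3] 1991).

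**Proposition 2.2.** *For all $r\ge1$ and $k\ge1$, we have $\inf_fL(f)\le4k^{-\gamma/2}$.*

*Proof.* Put $t=k^{-1/2}$ and restrict the clock to $[r]$, so that $O_C$ has finitely many possible values. Let $g$ be a real function of these values. On the subsets of $[r]$, let $\Delta$ be a signed measure with $\|\Delta\|_1\le1$ and let $\nu$ be a probability measure. Define

$$\Psi(g;\Delta,\nu)=\Delta(\emptyset)-\sum_C\Delta(C)Eg(O_C)+t\Big(\sum_C\nu(C)Eg(O_C)^2\Big)^{1/2}.$$

This is convex in $g$. It is continuous and concave in $(\Delta,\nu)$, which ranges over a compact convex set. The minimax theorem (Fan, [5] 1953) therefore gives $\inf_g\max_{\Delta,\nu}\Psi=\max_{\Delta,\nu}\inf_g\Psi$.

By homogeneity, $\inf_g\Psi=-\infty$ unless

$$\Big|\sum_C\Delta(C)Eg(O_C)\Big|\le t\Big(\sum_C\nu(C)Eg(O_C)^2\Big)^{1/2}\quad\text{for all }g,$$

and in that case the infimum is $\Delta(\emptyset)$. For such $(\Delta,\nu)$, let $C$ have law

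$$\mu=\tfrac12|\Delta|+\big(1-\tfrac12\|\Delta\|_1\big)\nu\ \ge\ \nu/2,$$

and put $\xi=\Delta(C)/(2\mu(C))$. Then $|E(\xi g(O_C))|\le t\|g(O_C)\|_2$ for all $g$, so $b\le t$. By (2), $|\Delta(\emptyset)|=2a\le2t^\gamma$. We have shown that

$$\inf_g\Big\{\max_{C\subset[r]}\big|\mathbf 1_{\{C=\emptyset\}}-Eg(O_C)\big|+t\max_{C\subset[r]}\|g(O_C)\|_2\Big\}\le2t^\gamma .$$

The function $f=g(\ast)-g$ is a weight. Since $O_\emptyset=\ast$, its loss $L(f)$ is at most twice the expression in braces. ∎

## 3 Inference on $\theta_X$

For $i\in[N]$, let

$$A_i=\{t\in[r]:U_{(i-1)r+t}=1\},\qquad C_i=\{t\in[r]:X_{(i-1)r+t}>u\}.$$

Both $A_i$ and $C_i\cap A_i$ are observed. Let $\widehat L$ be (5) with the law of $A$ replaced by the empirical law of $A_1,\dots,A_N$. It is continuous and coercive in the finitely many values of $f$ that it involves. Choose a minimizer $\widehat f$, as a function of $A_1,\dots,A_N$ only. Our estimator $\widehat\theta$ is the point of $[0,1]$ nearest to

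$$T=\frac1k\sum_{i=1}^N\widehat f(A_i,C_i\cap A_i).$$

It does not use the law of the clock. The convex program defining $\widehat f$ has size exponential in $r$, and we make no claim of computational efficiency.

**Proposition 3.1.** *For every sequence in $\mathcal X(n,r,k)$,*

$$E\big(|\widehat\theta-\theta_X|\ \big|\ U\big)\le\sqrt2\,\widehat L(\widehat f)+2k^{-1/2}.$$

*Proof.* Condition on $U$. This fixes $\widehat f$ and leaves the law of $\{X_n\}$ unchanged. Write $\widehat L(\widehat f)=e+k^{-1/2}\sigma$ according to the two terms of (5), and put $\vartheta=NP(C_1\ne\emptyset)/k\le1$. The $C_i$ have a common law, so

$$E(T\mid U)=\frac Nk\sum_{C\ne\emptyset}P(C_1=C)\,\frac1N\sum_i\widehat f(A_i,C\cap A_i).$$

Thus $|E(T\mid U)-\vartheta|\le e$. In the same way, the second moments of the $N$ terms of $T$ add up to at most $\sigma^2/k$.

Split $T-E(T\mid U)$ into the centered sums $T'$ and $T''$ over odd and even blocks. By (1),

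$$|\widehat\theta-\theta_X|\le k^{-1/2}+e+\min(1,|T'|)+\min(1,|T''|).$$

The joint law of $j$ blocks of the same parity is within total variation distance $(j-1)\beta_X(r)$ of the product of its margins (Yu, [21] 1994). Under the product laws, $E|T'|+E|T''|\le(2\sigma^2/k)^{1/2}$. The two replacements cost at most $N\beta_X(r)\le k^{-1/2}$ in total. ∎

For lower bounds we need stationary sequences with prescribed clusters. Let $\mu$ be a law on the subsets of $\{0,\dots,\ell\}$ with mean size $\lambda>0$, and let $0<\varepsilon<1/2$. For $i\in\mathbb Z$, take mutually independent variables:

- $D_i$ with law $\mu$;
- $B_i$ Bernoulli with parameter $\varepsilon$;
- $Z_i$ with $P(Z_i>z)=1/z$ for $z\ge1$;
- $\eta_i$ uniform on $(0,1)$.

With $\max\emptyset=0$, and $G$ the distribution function of $V_0$, define

$$V_t=\eta_t+\max\{B_iZ_i:\ t\in i+D_i\},\qquad X_t=-1/\log G(V_t).\tag{6}$$

The function $G$ is continuous and strictly increasing on $(0,\infty)$. It depends on $\mu$ only through the probabilities $P(j\in D_0)$. The sequence $\{X_t\}$ is $\ell$-dependent and satisfies hypothesis 1.

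We have $1-G(z)\sim\varepsilon\lambda/z$ as $z\to\infty$. With the independent variables $Z'_i=B_iZ_i\mathbf 1_{\{D_i\neq\emptyset\}}$, we also have

$$\max_{1\le i\le j-\ell}Z_i'\le\max_{1\le t\le j}V_t\le1+\max_{1-\ell\le i\le j}Z_i'.$$

Hence the extremal index exists and equals

$$\theta_X=(1-\mu(\emptyset))/\lambda.\tag{7}$$

Put $S_i=(i+D_i)\cap U$ if $B_i=1$, and $S_i=\emptyset$ otherwise. The recorded values depend on the pairs $(B_i,D_i)$ only through these sets, because

$$V_t=\eta_t+\max\{Z_i:t\in S_i\},\qquad t\in U.\tag{8}$$

**Proposition 3.2.** *If a signed cluster has $|C|\le s$ and $kb^2\le1/9$, then*

$$\underline R(k)\ge \frac{a}{8(s+2)}.$$

*Proof.* Consider the signed cluster equal to $(\emptyset,1)$ or $(\{0\},-1)$, each with probability $1/2$. Its sign has mean zero. Apply Proposition 2.1 to the given cluster and two copies of this one. We obtain $(C',\xi')$ with

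$$a'=a/4,\qquad kb'^2\le1/8,\qquad 1\le\lambda:=E|C'|\le s+2.$$

After a translation, $C'\subset\{0,\dots,\ell\}$ for some $\ell$.

We have $E\xi'=0$. Given the shifts, $\mathbf 1_{\{j\in C'\}}$ is a sum of three indicators, each depending on only one factor. One of the other two factors always has a centered sign, so $E(\xi';j\in C')=0$ for every $j$. Therefore

$$\mu_\pm(D)=E(1\pm\xi';\,C'=D)$$

are probability laws which give the same $G$ and $\lambda$ in (6). By (7), the corresponding extremal indices satisfy $|\theta_+-\theta_-|=a/(2\lambda)$.

For large $n$, choose $\varepsilon$ so that $nP(V_0>1)=k$. Then $n\varepsilon\to k/\lambda$, and $X_t>u$ exactly when $V_t>1$. A nonempty subset of $\{0,\dots,\ell\}$ has between $r$ and $r+\ell$ translates that meet $[r]$. Consequently,

$$\lim_{n\to\infty}\frac NkP_\pm(M_r>u)\in\big[\theta_\pm,\ \theta_\pm(1+\ell/r)\big].$$

Both sequences thus belong to $\mathcal X(n,r,k)$ when $r>\ell\sqrt k$ and $n$ is large.

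Let $t_0=\max\{t\le0:U_t=1\}$. By (8), under both laws the sample is the same function of $U$, $\{\eta_i\}$, $\{Z_i\}$ and the sets $S_i$ with $i\in[1-\ell,n]\cup[t_0-\ell,t_0]$. Given $U$, these sets are independent of each other and of $\{\eta_i,Z_i\}$.

Let $H_i^2$ be the squared Hellinger distance between the two conditional laws of $S_i$. Always $H_i^2\le2\varepsilon$. The inequality $(\sqrt v-\sqrt w)^2\le(v-w)^2/(v+w)$, together with (3) and stationarity, gives for each fixed $i$

$$EH_i^2\le2\varepsilon b'^2+\varepsilon^2,$$

where the last term accounts for $S_i=\emptyset$. The squared Hellinger distance is subadditive over products and dominates the squared total variation distance. Hence the total variation distance $d_n$ between the two laws of the sample satisfies

$$\limsup_n d_n^2\le\lim_n\big\{(n+\ell)(2\varepsilon b'^2+\varepsilon^2)+2(\ell+1)\varepsilon\big\}\le2kb'^2\le\tfrac14 .$$

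Every estimator has risk at least $\frac12|\theta_+-\theta_-|(1-d_n)$ under one of the two laws, which proves the claim. ∎

**Theorem 3.3.** *Under hypotheses 1–3, the following statements hold.*

*(i) For all $k\ge1$ and $r\ge1$, and all sufficiently large $n$,*

$$\sup_{\mathcal X(n,r,k)}E|\widehat\theta-\theta_X|\le8k^{-\gamma/2}.$$

*(ii) For all $k\ge1$, $\underline R(k)\ge k^{-1/2}/48$.*

*(iii) As $k\to\infty$, both $\underline R(k)$ and $\overline R(k)$ equal $k^{-\gamma/2+o(1)}$.*

*Proof.* The sequence $\{A_i\}$ is mixing, hence ergodic. For any fixed weight $f$, the ergodic theorem and bounded convergence give $E\widehat L(\widehat f)\le E\widehat L(f)\to L(f)$. Propositions 2.2 and 3.1 now yield (i), since $4\sqrt2+2<8$.

For (ii), apply Proposition 3.2 with $C=\emptyset$ and $\xi=1/(3\sqrt k)$.

For (iii), fix a signed cluster with $a>0$, $b<1$ and $|C|\le s$. If $b=0$, then $\gamma=0$ and Proposition 3.2 bounds $\underline R(k)$ away from zero. Otherwise put

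$$d=\Big\lceil\frac{\log(16k)}{2\log(1/b)}\Big\rceil,$$

so that $kb^{2d}\le1/16$. Applying Proposition 2.1 to $d$ copies, and then Proposition 3.2, we get

$$\underline R(k)\ge\frac{a^d}{8(ds+2)}=k^{-\frac{\log a}{2\log b}+o(1)}.$$

The ratio $\log a/\log b$ can be taken arbitrarily close to $\gamma$, and (i) gives the matching upper bound. ∎

Observe the gap in the possible behaviors. Either $\sqrt k\,\overline R(k)\le8$ for every $k$, or $\sqrt k\,\underline R(k)$ grows like a positive power of $k$. No clock costs only a logarithmic factor.

## 4 Runs of recorded values

We say that the clock satisfies the *lower mixing condition* if there are $m\ge1$ and $c_0\in(0,1]$ such that

$$P(A\cap B)\ge c_0P(A)P(B)\quad\text{for all }A\in\sigma(U_t:t\le0),\ B\in\sigma(U_t:t>m).\tag{9}$$

This holds for finitely dependent clocks. It also holds for finite hidden Markov clocks, by which we mean functions of a finite irreducible aperiodic Markov chain.

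**Theorem 4.1.** *Under hypotheses 1–3, the following statements hold.*

*(i) If $p_s>0$ for all $s$, the law of $\{Y_n\}$ determines that of $\{X_n\}$. Otherwise, there are two finitely dependent sequences with different extremal indices that give the same law of $\{Y_n\}$, and $\inf_k\underline R(k)>0$.*

*(ii) If $\gamma>0$, then $p_s\ge4^{-s/\gamma}$ for all $s$.*

*(iii) If (9) holds, then $\gamma>0$ if and only if $\inf_sp_s^{1/s}>0$.*

*Proof.* The first claim of (i) is the observation used in [6]: given $Y_t\ne Y_{t-1}$ for all $t\in[s]$, the vector $(Y_1,\dots,Y_s)$ has the law of $(X_1,\dots,X_s)$.

Next we use the parity construction of visual cryptography (Naor and Shamir, [12] 1995). Let $C$ be a uniform subset of $[s]$ and let $\xi=(-1)^{|C|}$. Then $E(\xi\mid U,C\cap U)=0$ unless $[s]\subset U$. Thus $a=2^{-s}$ and $b^2\le p_s$, and (ii) follows from (2).

If $p_s=0$, Proposition 3.2 gives $\inf_k\underline R(k)>0$. Necessarily $s\ge2$. In (6), take $\mu$ uniform on the even subsets of $[s]$, or uniform on the odd ones, with the same $\varepsilon$. The two choices give the same $G$. Almost surely, they also give the same law of every $S_i$ conditionally on $U$. By (8), the two laws of $\{Y_n\}$ coincide. By (7), the extremal indices are $2(1-2^{1-s})/s$ and $2/s$. This proves (i).

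It remains to prove that $\gamma>0$ when (9) holds and $p_s\ge c^s$ for all $s$, with $c>0$. Put

$$K=1/(c_0c^m)\ge1,\qquad z=1-1/(2K)\ge1/2 .$$

Fix finite sets $C\subset W$. Let $D$ contain each point of $W$ with probability $\delta$, independently of the other points and of everything else. Cut $D$ into groups $D_1<D_2<\cdots$ wherever two successive points differ by more than $m$. Each group lies in an interval of at most $m|D_i|$ integers. Hence, for fixed $D$,

$$\pi_i:=P(D_i\subset U\mid U_t,\ t<\min D_i-m)\ge K^{-|D_i|}.$$

Define

$$x_i=1-z^{|C\cap D_i|},\qquad g=\prod_i\Big(1-\frac{x_i\mathbf 1_{\{D_i\subset U\}}}{\pi_i}\Big).$$

This is a function of $(U,D,C\cap U)$, and it equals $1$ when $C\cap U=\emptyset$. The factors preceding the $i$th are measurable with respect to the conditioning in $\pi_i$. Successive conditioning therefore gives

$$E(g\mid D)=z^{|C\cap D|},\qquad E(g^2\mid D)\le\prod_i\big(1-2x_i+x_i^2K^{|D_i|}\big).$$

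In particular, $Eg=v^{|C|}$, where $v=1-\delta/(2K)$.

Let $\mathcal B$ be the family of subsets of $W$ that meet $C$, have at least two points, and have successive differences at most $m$. Each factor of the last product falls into one of three cases:

- it equals $1$ if $D_i$ misses $C$;
- it is at most $z$ if $D_i$ is a single point of $C$;
- it is at most $K^{|D_i|}\le z^{|C\cap D_i|}(2K)^{|D_i|}$ if $D_i\in\mathcal B$.

Summing over all subfamilies $\mathcal F\subset\mathcal B$ of disjoint sets, we obtain

$$E(g^2\mid D)\le z^{|C\cap D|}\sum_{\mathcal F}\prod_{B\in\mathcal F}(2K)^{|B|}\mathbf 1_{\{B\subset D\}}.$$

Since $z\le v$, we have $E(z^{|C\cap D|};H\subset D)\le v^{|C|}\delta^{|H|}$ for every $H\subset W$. Moreover, $\mathcal B$ has at most $|C|\,jm^{j-1}$ members of size $j$. It follows that

$$Eg^2\le v^{|C|}\prod_{B\in\mathcal B}\big(1+(2K\delta)^{|B|}\big)\le\exp\Big\{|C|\Big(-\frac{\delta}{2K}+\sum_{j\ge2}jm^{j-1}(2K\delta)^j\Big)\Big\}.$$

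This is at most $1$ for all $\delta\le\delta_0$, where $\delta_0\in(0,1)$ depends only on $m$ and $K$.

Now let $(C,\xi)$ be any signed cluster and put $F(v)=E(\xi v^{|C|})$. This polynomial is bounded by $1$ on the unit disc. By (4), it is bounded by $b$ on the segment $[1-\delta_0/(2K),1]$. The two-constants theorem gives $a=|F(0)|\le b^\omega$, where $\omega>0$ is the harmonic measure at $0$ of that segment in the slit disc. Since $\omega$ does not depend on the cluster, $\gamma\ge\omega$. ∎

**Example 4.1.** The second clock of Example 1.1(b) has $p_s=1/(s+1)!$. Hence $\theta_X$ is identifiable, but no polynomial rate is possible.

This cannot happen for a finite hidden Markov clock. If $p_s>0$ for every $s$, the chain has a cycle of recording states, and repeating the cycle gives $p_s\ge c^s$ for some $c>0$. For these clocks, $\theta_X$ is either unidentifiable or estimable at a polynomial rate.

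## 5 Critical failure probabilities

For an independent clock, $(1-1/p)^{|C\cap U|}$ is an unbiased estimator of $\mathbf 1_{\{C=\emptyset\}}$, and it is bounded by $1$ when $p\ge1/2$ ([4]; for related estimators see Cohen and Kaplan, [1] 2011). For dependent clocks we obtain the cancellation from a monotone coupling. On meeting a recorded exceedance, we change sign and discard some earlier records, so that the earlier clock is distributed as if that exceedance had been lost.

An event is *increasing* if it is preserved when zeros of the clock are changed to ones.

**Proposition 5.1.** *Suppose that, for every $t\ge1$ and every increasing event $\mathcal E$ determined by $U_1,\dots,U_{t-1}$,*

$$P(U_t=1,\ \mathcal E)\ge P(U_t=0,\ \mathcal E).\tag{10}$$

*Then for every $r$ there is a function $g_r(A,S)\in[-1,1]$, with $g_r(A,\emptyset)=1$, such that*

$$Eg_r(U\cap[r],\,C\cap U)=\mathbf 1_{\{C=\emptyset\}}\qquad\text{for all }C\subset[r].$$

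*Consequently $\gamma=1$.*

*Proof.* For $A\subset[t-1]$ and $j=0,1$, put $Q_j(A)=P(U\cap[t-1]=A,\ U_t=j)$. Add mass to $Q_0$ at $\emptyset$ until its total mass equals that of $Q_1$. By (10), the resulting measure gives every increasing family of sets at most the mass that $Q_1$ gives it. Strassen's theorem ([18] 1965) states that two such measures have a coupling supported on ordered pairs. After removing the added mass, we obtain a substochastic kernel $\Gamma_t(A,A')$, supported on $A'\subset A$, with

$$\sum_AQ_1(A)\Gamma_t(A,A')=Q_0(A').$$

Set $g_0=1$. For $S\subset A\subset[t]$, write $A^-=A\setminus\{t\}$ and define

$$g_t(A,S)=\begin{cases}g_{t-1}(A^-,S),&t\notin S,\\[2pt] -\sum_{A'}\Gamma_t(A^-,A')\,g_{t-1}(A',S\cap A'),&t\in S.\end{cases}$$

By induction, $|g_t|\le1$ and $g_t(A,\emptyset)=1$.

Let $C\ne\emptyset$ and $t=\max C$. The recursion changes nothing at instants after $t$. Put $h(A)=g_{t-1}(A,C\cap A)$ for $A\subset[t-1]$. Whenever $A'\subset U$, we have $(C\cap U)\cap A'=C\cap A'$. Splitting according to the value of $U_t$, we therefore find

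$$Eg_r(U\cap[r],C\cap U)=\sum_AQ_0(A)h(A)-\sum_{A,A'}Q_1(A)\Gamma_t(A,A')h(A')=0 .$$

Finally, any signed cluster can be translated into some $[r]$, and (4) gives $a=|E(\xi g_r)|\le b$. ∎

**Theorem 5.2.** *Let $m\ge1$ and $q_m=m^m/(m+1)^{m+1}$. For $0<q<1$, consider the clocks that satisfy hypothesis 3 and*

$$P(U_0=0\mid U_t,\ t<-m)\le q\quad\text{almost surely.}\tag{11}$$

*(i) If $q\le q_m$, every such clock has $\gamma=1$, so $\overline R(k)\le8k^{-1/2}$. This covers every $m$-dependent clock with $1-p\le q_m$.*

*(ii) If $q>q_m$, there is such a clock, with no two consecutive failures, under which $\theta_X$ is unidentifiable.*

*Proof.* (i) Put $\pi=m/(m+1)$, so that $q_m=\pi^m(1-\pi)$. We adapt the induction of the local lemma to increasing events. The claim is that

$$P(U_t=1,\ \mathcal E)\ge\pi P(\mathcal E)$$

for every $t\ge1$ and every increasing event $\mathcal E$ determined by $U_1,\dots,U_{t-1}$. Assume it at all earlier instants.

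Let $I=\{j\ge1:t-m\le j<t\}$. Let $\mathcal E'$ be the event that $\mathcal E$ occurs after the variables $U_j$, $j\in I$, are set to one. Then $\mathcal E'$ is increasing, contains $\mathcal E$, and is determined by the instants before $t-m$. Applying the induction hypothesis successively at the instants of $I$ gives

$$P(\mathcal E)\ge P(\mathcal E',\ I\subset U)\ge\pi^mP(\mathcal E').$$

By (11),

$$P(U_t=0,\ \mathcal E)\le q_mP(\mathcal E')\le(1-\pi)P(\mathcal E),$$

which proves the claim. Since $\pi\ge1/2$, condition (10) holds, and Proposition 5.1 and Theorem 3.3 apply.

(ii) We use a stationary renewal version of Shearer's construction [16]. Define

$$s_0=\dots=s_m=1,\qquad s_j=\max(0,\ s_{j-1}-q\,s_{j-m-1})\quad\text{for }j>m.$$

This sequence reaches zero. Otherwise the ratios $\rho_j=s_j/s_{j-1}$ would satisfy

$$(1-\rho_j)\rho_{j-1}\cdots\rho_{j-m}=q,\qquad j>m.$$

Along a subsequence on which $\rho_j$ tends to $\rho=\limsup_j\rho_j$, we would get $q\le(1-\rho)\rho^m\le q_m$, a contradiction.

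Let the failures form a stationary renewal process whose spacing $\tau$ has $P(\tau>j)=s_j$. The spacing is bounded and is at least $m+1\ge2$. It takes both values $m+1$ and $m+2$ with positive probability. The time since the last failure is therefore a finite irreducible aperiodic Markov chain, and hypothesis 3 holds.

Suppose that the last failure before time $-m$ occurred at $-m-1-i$. A failure at $0$ excludes failures at $-m,\dots,-1$, so its conditional probability is

$$P(\tau=i+m+1\mid\tau>i)=\frac{s_{i+m}-s_{i+m+1}}{s_i}\le q.$$

Thus (11) holds. Since $\tau$ is bounded, $p_s=0$ for some $s$, and Theorem 4.1(i) applies. ∎

Observe that (i) cannot be obtained by thinning the clock to an independent one. Let outages of length $m+1$ start independently at each instant with probability $\epsilon=q_m/(m+1)$. This clock satisfies (11) with $q=q_m$. Yet $j(m+1)$ consecutive failures have probability at least $\epsilon^j$. Any independent clock that it dominates thus has recording probability at most $1-\epsilon^{1/(m+1)}$, which tends to zero as $m\to\infty$.

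A clock is *associated* if any two increasing events are nonnegatively correlated. The two analytic steps in the next proof are adapted from [13].

**Theorem 5.3.** *Under hypothesis 3, with $p<1$, the following statements hold.*

*(i) Every clock has $\gamma\le p/(1-p)$.*

*(ii) An associated clock has $\gamma=1$ if and only if $p\ge1/2$.*

*(iii) A Markov clock with $P(U_1=1\mid U_0=1)\ge p$ has $\gamma=\min\{1,\,p/(1-p)\}$.*

*Proof.* Write $\bar p=1-p$.

(i) For $0<\alpha<1$ and $\lambda>0$, let

$$F(z)=\exp\Big(-\lambda\,\frac{1+\alpha z}{1-\alpha z}\Big)=\sum_{j\ge0}F_jz^j .$$

Since $|F|\le1$ on $|z|<1/\alpha$, the real coefficients satisfy $|F_j|\le\alpha^j$. Let $P(M=j)=(1-\alpha)\alpha^j$ for $j\ge0$, and put $\xi=F_M\alpha^{-M}$. Given $M$, let $C$ be a uniform subset of $[J]$ of size $\min(M,J)$. Then $a=(1-\alpha)e^{-\lambda}$.

Given $U$ and $M$, the size of $C\cap U$ is hypergeometric. Given also this size, $C\cap U$ is uniform among the subsets of $U\cap[J]$ of that size. Hence $E(\xi\mid U,C\cap U)=E(\xi\mid U,|C\cap U|)$.

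Almost surely $|U\cap[J]|/J\to p$. Given $U$, the law of $(M,|C\cap U|)$ thus converges in total variation to that of $(M,K)$, where $K$ is binomial with parameters $M$ and $p$. The Lipschitz property of $x^2/y$ gives

$$\limsup_{J\to\infty}b^2\le\sum_{j\ge0}\frac{E(\xi;K=j)^2}{P(K=j)} .$$

Here $P(K=j)=(1-\rho)\rho^j$ with $\rho=\alpha p/(1-\alpha\bar p)$, and $E(\xi w^K)=(1-\alpha)F(\bar p+pw)$.

For $|w|\le\rho^{-1/2}$, the point $\zeta=\alpha(\bar p+pw)$ ranges over the disc with center $\alpha\bar p$ and radius $(1-\alpha\bar p)\sqrt\rho$. This disc lies inside the open unit disc. On it, the real part of $(1+\zeta)/(1-\zeta)$ is smallest at the left endpoint, where it equals

$$h_\alpha=\frac{1+x_\alpha}{1-x_\alpha},\qquad x_\alpha=\alpha\bar p-(1-\alpha\bar p)\sqrt\rho .$$

By Parseval's identity on $|w|=\rho^{-1/2}$, the last series is at most $(1-\rho)^{-1}e^{-2\lambda h_\alpha}$. Substituting in (2) and letting $\lambda\to\infty$ gives $\gamma h_\alpha\le1$. As $\alpha\to1$, we have $x_\alpha\to\bar p-p$ and $h_\alpha\to\bar p/p$, which proves (i).

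(ii) Association gives $P(U_t=1,\mathcal E)\ge pP(\mathcal E)$ for increasing $\mathcal E$. Hence (10) holds when $p\ge1/2$. When $p<1/2$, part (i) gives $\gamma<1$.

(iii) Such a chain can be generated as follows. At each instant, with a fixed probability, it takes a fresh Bernoulli$(p)$ value, and otherwise it keeps its previous value. The refreshing instants divide $\mathbb Z$ into intervals. Each interval is wholly recorded with probability $p$ and wholly lost otherwise, independently of the others.

For a signed cluster, let $H$ and $H'$ count the intervals that meet $C$ and $C\cap U$, respectively, and put $F(z)=E(\xi z^H)$. Then $|F(0)|=a$, and $|F|\le1$ on the unit disc. Applying (4) with $g=w^{H'}$ gives

$$|F(\bar p+pw)|\le b,\qquad|w|\le1.$$

If $p\ge1/2$, the choice $w=-\bar p/p$ gives $a\le b$. If $p<1/2$, the map $z\mapsto(1+z)/(1-z)$ sends the region between the circles $|z|=1$ and $|z-\bar p|=p$ onto the strip with real parts in $(0,\bar p/p)$, and it sends $0$ to $1$. Hadamard's three-lines theorem gives $a\le b^{p/\bar p}$. Together with (i), this proves (iii). ∎

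Proposition 3.1 is a finite-sample bound, so it also applies when $k$ and $r$ grow with $n$.

**Example 5.1.** Let the clock be $m$-dependent with $1-p\le q_m$, as in Example 1.1(a). Take $r\ge m$, $k=r^2$ and $n=r^4$. The weight $f=1-g_r$ of Proposition 5.1 has no bias and takes values in $[0,2]$. Hoeffding's inequality for the odd and the even blocks, with a union bound over the $2^r$ sets $C$, gives

$$E\widehat L(f)=O\big(\sqrt{r/N}+k^{-1/2}\big)=O(k^{-1/2}).$$

Therefore $E|\widehat\theta-\theta_X|=O(k^{-1/2})$ uniformly over $\mathcal X(r^4,r,r^2)$.

For large $r$, this class contains the ARMAX sequence $X_t=\phi X_{t-1}\vee(1-\phi)Z_t$, where $0<\phi<1$ and the $Z_t$ are independent standard Fréchet variables. Indeed, its coefficients $\beta_X(r)$ decay geometrically, and

$$P(M_r\le u)=(1-k/n)^{1+(r-1)(1-\phi)},$$

from which (1) follows with $\theta_X=1-\phi$.

## References

[1] Cohen, E., Kaplan, H. (2011). Get the most out of your sample: optimal unbiased estimators using partial information. arXiv:1109.1325.

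[2] De, A., O'Donnell, R., Servedio, R.A. (2017). Sharp bounds for population recovery. arXiv:1703.01474.

[3] Donoho, D.L., Liu, R.C. (1991). Geometrizing rates of convergence, II. Ann. Statist. 19, 633–667.

[4] Dvir, Z., Rao, A., Wigderson, A., Yehudayoff, A. (2012). Restriction access. Proc. Innovations in Theoretical Computer Science, 19–33.

[5] Fan, K. (1953). Minimax theorems. Proc. Natl. Acad. Sci. USA 39, 42–47.

[6] Ferreira, H., Ferreira, M. (2020). The stopped clock model. arXiv:2003.09126. Published in Depend. Model. 10 (2022).

[7] Ferreira, H., Martins, A.P., Temido, M.G. (2019). Extremal behaviour of a periodically controlled sequence with imputed values. arXiv:1907.11336.

[8] Hall, A., Hüsler, J. (2006). Extremes of stationary sequences with failures. Stoch. Models 22, 537–557.

[9] Hsing, T. (1991). Estimating the parameters of rare events. Stochastic Process. Appl. 37, 117–139.

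[10] Liggett, T.M., Schonmann, R.H., Stacey, A.M. (1997). Domination by product measures. Ann. Probab. 25, 71–95.

[11] Moitra, A., Saks, M. (2013). A polynomial time algorithm for lossy population recovery. arXiv:1302.1515.

[12] Naor, M., Shamir, A. (1995). Visual cryptography. EUROCRYPT '94, Lecture Notes in Comput. Sci. 950, 1–12.

[13] Polyanskiy, Y., Suresh, A.T., Wu, Y. (2017). Sample complexity of population recovery. arXiv:1702.05574.

[14] Polyanskiy, Y., Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

[15] Robinson, M.E., Tawn, J.A. (2000). Extremal analysis of processes sampled at different frequencies. J. R. Stat. Soc. B 62, 117–135.

[16] Shearer, J.B. (1985). On a problem of Spencer. Combinatorica 5, 241–245.

[17] Simpson, E.S., Northrop, P.J. (2025). Accounting for missing data when modelling block maxima. arXiv:2512.15429.

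[18] Strassen, V. (1965). The existence of probability measures with given marginals. Ann. Math. Statist. 36, 423–439.

[19] Temmel, C. (2011). Shearer's measure and stochastic domination of product measures. arXiv:1105.1683.

[20] Weissman, I., Cohen, U. (1995). The extremal index and clustering of high values for derived stationary sequences. J. Appl. Probab. 32, 972–981.

[21] Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. Ann. Probab. 22, 94–116.
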